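\documentclass[11pt,leqno]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ls}{\leqslant}
\newcommand{\gr}{\geqslant}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\bf Worst case Sudakov minoration, twisted boxes\\
and the principal frequency of convex bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\footnotesize
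For every origin symmetric convex body $T\subseteq\R^n$ we determine, up to absolute constants, the least value of $\E\sup_{t\in T}\langle t,X\rangle$ over all isotropic log-concave random vectors $X$. The answer is
$$ \max\ \E\sum_{i=1}^n|\langle M_i,e_i\rangle|, $$
where the maximum runs over orthonormal bases $(e_i)$ and dyadic martingales with $M_0=0$ and $M_i\in T\cap\spn(e_1,\ldots,e_i)$.
In geometric terms, a convex body carries a log-concave measure with identity covariance if and only if, up to an absolute dilation, it contains a twisted unit cube in every orthonormal basis. Here a box is twisted by translating each coordinate by a function of the preceding ones.
The same method gives a dimension free formula for the first Dirichlet eigenvalue of an arbitrary convex body:
$$ \lambda_1(K)\simeq\sup_{(e_i)}\ \min\Big\{\sum_{i=1}^na_i^{-2}:\ K\text{ contains a twisted box with half-sides }a_1,\ldots,a_n\Big\}. $$
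For origin symmetric $K$, it follows that the Faber--Krahn bound of some central section gives $\lambda_1(K)$ up to a factor $C\ln^3(en)$, and the exponent $3$ is optimal.
The proofs use the recent Kannan--Lov\'asz--Simonovits theorem, through a result of Brazitikos.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

Let $T\subseteq\R^n$ be an origin symmetric convex body and let $h_T(x)=\sup_{t\in T}\langle t,x\rangle$.
For a standard Gaussian vector $G$, Sudakov's inequality gives a lower bound for $\E h_T(G)$, and Talagrand's majorizing measure theorem~\cite{Talagrand} gives its order for every $T$.
Suppose now that all we know about a random vector $X$ is that it is isotropic and log-concave.
We ask for the best lower bound on $\E h_T(X)$ that this information implies, for each individual $T$.

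The comparison theorem of Bizeul and Klartag~\cite{BK}, with the absolute constant supplied by~\cite{Letwin} (see~\cite[Theorem~1.2]{Bizeul}), states that
\begin{equation}\label{eq:BK}
\E h_T(X)\gr\frac{c}{\sqrt{\ln(en)}}\,\E h_T(G).
\end{equation}
Hmadi and Liakopoulos~\cite{HL} extended~\eqref{eq:BK} to all moments. They deduced that the worst $L_2$-Sudakov constant of an isotropic log-concave vector has order $\sqrt{\ln(en)}$, the extremal example being the cube.
These estimates are sharp when $T$ is also allowed to vary.
For a given $T$, they only place $\inf_X\E h_T(X)$ somewhere between $c\,\E h_T(G)/\sqrt{\ln(en)}$ and $\E h_T(G)$.
A lower bound of a different kind, in terms of the volumes of the projections of $T$, appears in the work of Brazitikos~\cite{Brazitikos}. As we shall see, it can miss the correct order by a factor $\ln n$.

Our first result identifies the infimum.
Let $\eps_1,\ldots,\eps_n$ be independent symmetric signs. A \emph{dyadic martingale} is a martingale $(M_i)_{i=0}^n$ with respect to their natural filtration.
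Define
\begin{equation}\label{eq:tau}
\tau(T)=\max\ \E\sum_{i=1}^n|\langle M_i,e_i\rangle|,
\end{equation}
where the maximum is over all ordered orthonormal bases $\be=(e_1,\ldots,e_n)$ and all dyadic martingales such that $M_0=0$ and $M_i\in T\cap\spn(e_1,\ldots,e_i)$ for every $i$.

\begin{theorem}\label{th:minoration}
Let $T\subseteq\R^n$ be an origin symmetric convex body.
\begin{enumerate}
\item[{\rm (i)}] Every isotropic log-concave random vector $X$ in $\R^n$ satisfies $\E h_T(X)\gr c\,\tau(T)$.
\item[{\rm (ii)}] There is an isotropic log-concave random vector $X$ in $\R^n$ such that $h_T(X)\ls C\tau(T)$ almost surely.
\end{enumerate}
Consequently, $\inf_X\|h_T(X)\|_q\simeq\tau(T)$ for every $1\ls q\ls\infty$, where the infimum is over all isotropic log-concave vectors in $\R^n$.
\end{theorem}

Thus every minoration that is valid for all isotropic log-concave vectors follows, up to a constant, from~(i).
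In particular, for the norm $h_T$, the best constant in the reverse moment comparison of~\cite[Theorem~1.1(i)]{HL} has order $\|h_T(G)\|_q/\tau(T)$.
The theorem concerns the worst vector for a given norm. It does not compute $\E h_T(X)$ for an individual $X$, and we obtain no corresponding formula for $\sup_X\E h_T(X)$.

By duality (Lemma~\ref{lem:duality}),
\begin{equation}\label{eq:drift}
\tau(T)=\max_{\be}\ \min_{b_1,\ldots,b_n}\ \E\,h_T\Big(\sum_{i=1}^n\big(\eps_i+b_i(\eps_1,\ldots,\eps_{i-1})\big)e_i\Big),
\end{equation}
where the $b_i$ are arbitrary real functions and $b_1$ is a constant.
Without the drifts $b_i$, the right hand side has the order of $\E h_T(G)$.
So replacing $G$ by the best log-concave vector gains, up to a constant, exactly as much as adding a predictable drift to a Bernoulli sum.

\medskip

Formula~\eqref{eq:drift} suggests the following definition.
A \emph{twisted box} with half-sides $a_1,\ldots,a_n\gr0$ in the basis $\be$ is a family of points
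\begin{equation}\label{eq:box}
x(\eps)=\sum_{i=1}^n\big(a_i\eps_i+b_i(\eps_1,\ldots,\eps_{i-1})\big)e_i,\qquad \eps\in\{-1,1\}^n.
\end{equation}
It is a \emph{twisted cube} if all the $a_i$ are equal.
Such configurations also occur in learning theory, as special sequentially shattered trees~\cite{RST}.
The next theorem describes the convex bodies that carry an isotropic log-concave measure, up to translation and an absolute dilation. No symmetry is assumed.
We write $h(\cdot\mid\cdot)$ for conditional differential entropy and $\I$ for the Fisher information matrix.

\begin{theorem}\label{th:support}
Let $K\subseteq\R^n$ be a convex body and let $r>0$. Each of the following statements implies the other three with $r$ replaced by $cr$.
\begin{enumerate}
\item[{\rm (a)}] Some log-concave random vector with values in $K$ has covariance $r^2I_n$.
\item[{\rm (b)}] In every ordered orthonormal basis, $K$ contains a twisted cube with half-side $r$.
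\item[{\rm (c)}] Some random vector $Y$ with values in $K$ has a density and satisfies $h(\langle Y,u\rangle\mid P_{u^\perp}Y)\gr\ln r$ for every unit vector $u$.
\item[{\rm (d)}] Some random vector $Z$ with values in $K$ satisfies $\I(Z)\preceq r^{-2}I_n$.
\end{enumerate}
\end{theorem}

The reciprocal of the best $r$ in~(d) is the information capacity of Smirnov and Vershynin; see~\cite[Section~1.3]{Brazitikos}.
The implication (a)$\Rightarrow$(d) is a theorem of Brazitikos~\cite{Brazitikos}, which rests on the solution of the Kannan--Lov\'asz--Simonovits conjecture~\cite{BKL}. It is the closest earlier result, and the only recent input in the proofs of our three theorems.
The main new implication is (b)$\Rightarrow$(a).
Its hypothesis provides a different finite configuration for each basis, with no regularity and no bound on the drifts, and its conclusion is a single log-concave measure.

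\medskip

The same argument applies to the first eigenvalue $\lambda_1(K)$ of the Dirichlet Laplacian.
The inradius of a convex body determines $\lambda_1(K)$ only up to a factor of order $n^2$.
The square of the Cheeger constant is comparable to $\lambda_1(K)$ in all dimensions~\cite{Brasco}, but it is itself defined by a variational problem over all subsets of $K$.
Colbrook and Stepaniants recently proved the reverse Faber--Krahn inequality, namely that $\lambda_1(K)|K|^{2/n}\ls Cn$ in a suitable linear position (see~\cite[Section~1.3]{Brazitikos}).
Brazitikos~\cite[Theorem~5.7]{Brazitikos} proved that $\lambda_1(K)\ls C\tr\Sigma^{-1}$ whenever $K$ carries a log-concave measure with covariance $\Sigma$.
The following two-sided formula holds in every position.

\begin{theorem}\label{th:eigenvalue}
For a convex body $K\subseteq\R^n$, put
$$ \beta(K)=\sup_{\be}\ \min\Big\{\sum_{i=1}^na_i^{-2}:\ K\text{ contains a twisted box with half-sides }a_1,\ldots,a_n\text{ in the basis }\be\Big\}. $$
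Then
$$ \frac1{16}\,\beta(K)\ls\lambda_1(K)\ls C\beta(K). $$
\end{theorem}

An ordinary box has eigenvalue $\frac{\pi^2}4\sum a_i^{-2}$, so the theorem says that the formula for a box holds for all convex bodies once twisting is allowed.
Both features of the definition are needed.
In a Hadamard basis, an ordinary box contained in $[-1,1]^n$ has $\sum a_i\ls\sqrt n$ and hence $\sum a_i^{-2}\gr n^2$, whereas $\lambda_1([-1,1]^n)\simeq n$.
A sheared square contains a twisted unit square in the standard basis and has an arbitrarily large eigenvalue.

Twisted boxes can be constructed from volume information alone. This gives estimates analogous to those of Sudakov and Dudley.
For an origin symmetric convex body $K$, let
$$ v_k(K)=\max_{\dim E=k}|K\cap E|^{-1/k},\qquad D_n=\{1,2,4,8,\ldots\}\cap[1,n], $$
where $E$ denotes a linear subspace.

\begin{corollary}\label{cor:sections}
For every origin symmetric convex body $K\subseteq\R^n$,
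\begin{equation}\label{eq:dudley}
c\max_{k\ls n}v_k(K)\ls\inf_X\E\|X\|_K\ls C\sum_{k\in D_n}v_k(K),
\end{equation}
where $X$ ranges over the isotropic log-concave vectors, and
\begin{equation}\label{eq:FK}
c\max_{k\ls n}k\,v_k(K)^2\ls\lambda_1(K)\ls C\Big(\sum_{k\in D_n}\big(k\,v_k(K)^2\big)^{1/3}\Big)^3.
\end{equation}
In particular, the two lower bounds are accurate up to the factors $C\ln(en)$ and $C\ln^3(en)$, respectively. Both factors have the optimal order.
\end{corollary}

The lower bounds are known. The first is the polar form of the projection estimate in~\cite{Brazitikos}, and the second is the Faber--Krahn inequality for sections.
By the Santal\'o inequality and its reverse, the sum in~\eqref{eq:dudley} is comparable to the sum of volume numbers studied for Gaussian processes by Milman and Pisier~\cite{MP}.

Finally, the comparison~\eqref{eq:BK} extends to a class of vectors defined by an entropy condition, with no assumption of log-concavity, smoothness or finite variance.

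\begin{corollary}\label{cor:entropy}
Let $Y$ be an integrable random vector in $\R^n$ with a density, and assume that $h(\langle Y,u\rangle\mid P_{u^\perp}Y)\gr0$ for every unit vector $u$.
Then, for every origin symmetric convex body $T$,
$$ \E h_T(Y)\gr c\,\tau(T)\gr\frac{c'}{\sqrt{\ln(en)}}\,\E h_T(G). $$
\end{corollary}

The central step is Proposition~\ref{prop:key}.
We choose a density on $K$ that minimizes a Schatten norm of the Fisher information matrix. The eigenvectors of this matrix give the relevant basis, and its eigenvalues give increasing weights $w_i$.
A large twisted box makes the weighted entropy $\sum w_i\,h(Y_i\mid Y_1,\ldots,Y_{i-1})$ large.
Because the weights increase, this functional has a log-concave maximizer, whose covariance must then be large.
A small multiple of its regular minorant, added to the extremal vector, would lower the Fisher information by more than minimality permits.
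The weights treat all scales simultaneously, which is why no logarithm appears.

Section~\ref{sec:prelim} collects the notation and the results that we quote.
Section~\ref{sec:boxes} constructs twisted boxes from Fisher information, and Section~\ref{sec:entropy} proves the converse.
Section~\ref{sec:isotropic} constructs isotropic vectors and completes the proofs of Theorems~\ref{th:minoration} and~\ref{th:support}.
Section~\ref{sec:sections} treats volumes of sections.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Notation and preliminary results}\label{sec:prelim}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The letters $c,c',C,C_0,C_1,\ldots$ stand for positive absolute constants, and $a\simeq b$ means that $a/b$ lies between two such constants.
The symbol $|\cdot|$ is used for the Euclidean norm and for volume in the appropriate dimension. We write $P_E$ for the orthogonal projection onto $E$ and $\preceq$ for the usual order on symmetric matrices.
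All bases are ordered and orthonormal. Once a basis is fixed, $Y_i=\langle Y,e_i\rangle$ and $Y_{<i}=(Y_1,\ldots,Y_{i-1})$, and similarly for $Y_{\ls i}$ and $Y_{\gr i}$.

Convex bodies are compact and have nonempty interior.
If the origin is interior to $K$, then $\|\cdot\|_K$ is its Minkowski functional and $K^\circ$ its polar, so that $\|\cdot\|_K=h_{K^\circ}$.
A log-concave random vector is one with a log-concave density. It is isotropic if it has mean zero and covariance $I_n$.
We use the standard properties of this class~\cite{BGVV}, including Pr\'ekopa's theorem on marginals and the fact that a log-concave density on $\R$ with variance $\sigma^2$ is bounded by $1/\sigma$.

If $Z$ has density $\psi^2$, where $0\ls\psi\in H^1(\R^n)$, its Fisher information matrix is
$$ \I(Z)=4\int_{\R^n}\nabla\psi\otimes\nabla\psi. $$
Let $\F(K)$ be the class of such vectors with values in the convex body $K$. The Rayleigh principle reads
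\begin{equation}\label{eq:rayleigh}
4\lambda_1(K)=\min_{Z\in\F(K)}\tr\I(Z).
\end{equation}
The matrix $\I(Z)$ is positive definite and is a convex function of the density. For invertible $A$, we have $\I(AZ)=(A^{-1})^{\mathsf T}\I(Z)A^{-1}$.
We also use the Cram\'er--Rao inequality $\Cov(Z)\succeq\I(Z)^{-1}$ and the matrix Blachman--Stam inequality
\begin{equation}\label{eq:stam}
\I(Z+Z')\preceq\big(\I(Z)^{-1}+\I(Z')^{-1}\big)^{-1}
\end{equation}
for independent $Z$ and $Z'$; see~\cite{DCT,Zamir}.
(The score of $Z+Z'$ is the conditional expectation of $As+(I_n-A)s'$, where $s,s'$ are the scores of $Z,Z'$ and $A$ is any matrix. Optimizing over $A$ gives~\eqref{eq:stam}.)

The conditional entropies of an integrable random vector with a density are well defined in $[-\infty,\infty)$, and further conditioning does not increase them. For a log-concave vector they are finite.

We need two results of Brascamp and Lieb~\cite[Section~6]{BL}. The form below reduces to the case of the Laplacian by a linear change of variables.

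\begin{lemma}\label{lem:BL}
Let $R$ be positive definite and let $V:\R^n\to\R$ be convex. For a convex body $K$, let
$$ \mathcal E(K)=\min_{Z\in\F(K)}\big(\tr(R\,\I(Z))+\E V(Z)\big). $$
The minimizer has a unique distribution, which is log-concave. Moreover,
$\mathcal E((1-t)K+tL)\ls(1-t)\mathcal E(K)+t\mathcal E(L)$
for all convex bodies $K,L$ and $0\ls t\ls1$.
\end{lemma}

Brazitikos~\cite[Theorem~5.1]{Brazitikos} proved the next statement with $C_0$ equal to an absolute multiple of the Poincar\'e constant of $X$.
That constant is bounded by the Kannan--Lov\'asz--Simonovits theorem, proved by Bizeul, Klartag and Lehec~\cite[Theorem~1.1]{BKL} and by Song and Zhang.

\begin{theorem}[Brazitikos]\label{th:minorant}
For every isotropic log-concave random vector $X$ in $\R^n$, there is a random vector $Z$ such that $\I(Z)\preceq C_0I_n$ and $\E f(Z)\ls\E f(X)$ for every convex $f:\R^n\to\R$.
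\end{theorem}

\begin{lemma}\label{lem:minorant}
Let $K$ be a convex body with the origin in its interior, and let $Y$ be log-concave with $\E\|Y\|_K\ls1$.
Then there is $Z\in\F(K)$ such that $\I(Z)\preceq C_1\Cov(Y)^{-1}$.
\end{lemma}

\begin{proof}
Let $Y'$ be $Y$ conditioned on the event $\{Y\in2K\}$, which has probability at least $1/2$. Then $Y'$ is log-concave.
If $\langle Y,u\rangle$ has variance $\sigma^2$, the density of $\langle Y',u\rangle$ is at most $2/\sigma$, so its variance is at least $\sigma^2/48$.
Thus $Y'/2$ takes values in $K$ and $\Cov(Y'/2)\succeq\Cov(Y)/192$.
Apply Theorem~\ref{th:minorant} to an isotropic affine image of $Y'/2$ and transform back.
The resulting vector has $\I(Z)\preceq192C_0\Cov(Y)^{-1}$, and the choice $f=\operatorname{dist}(\cdot,K)$ shows that it takes values in $K$.
\end{proof}

The following elementary extremal principle will be used twice.

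\begin{lemma}\label{lem:extremal}
Let $K$ be a convex body, let $z\in\R^n$ and $\eta\in\{0,1\}$, and let $p\gr1$ be an integer.
Put $A(Z)=\I(Z)+\eta\,\E(Z-z)\otimes(Z-z)$.
Then $\tr A(Z)^p$ attains its minimum over $\F(K)$ at some $X$, and $A=A(X)$ satisfies
\begin{equation}\label{eq:first-order}
\tr\big(A^{p-1}A(Z)\big)\gr\tr A^p\qquad\text{for every }Z\in\F(K).
\end{equation}
\end{lemma}

\begin{proof}
The function $A\mapsto\tr A^p$ is increasing on positive semidefinite matrices.
Along a minimizing sequence, the square roots of the densities are bounded in $H^1$. We may assume that they converge weakly in $H^1$ and strongly in $L_2$, and that the matrices $A(Z)$ converge.
By weak lower semicontinuity in each direction, the limit is a minimizer.
The mixture of the laws of $X$ and $Z$ with weights $1-t$ and $t$ has matrix at most $(1-t)A+tA(Z)$.
Hence $\tr((1-t)A+tA(Z))^p\gr\tr A^p$ for $0\ls t\ls1$. Differentiation at $t=0$ gives~\eqref{eq:first-order}.
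\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Twisted boxes and Fisher information}\label{sec:boxes}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

We start with the duality between the two descriptions of $\tau(T)$.

\begin{lemma}\label{lem:duality}
Formula~\eqref{eq:drift} holds for every origin symmetric convex body $T$.
\end{lemma}

\begin{proof}
Fix a basis, and equip the space of maps $x:\{-1,1\}^n\to\R^n$ with the norm $\E h_T(x(\eps))$. The dual unit ball consists of the maps $\xi$ with values in $T$.
The minimum in~\eqref{eq:drift} is the distance from $\sum\eps_ie_i$ to the subspace of maps $\sum b_i(\eps_{<i})e_i$.
By the Hahn--Banach theorem, it equals the maximum of $\sum_i\E\,\eps_i\langle\xi,e_i\rangle$ over those $\xi$ in the dual ball for which $\E(\langle\xi,e_i\rangle\mid\eps_{<i})=0$ for all $i$.

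In terms of $M_i=\E(\xi\mid\eps_{\ls i})$, these conditions say that $M_0=0$ and $M_i\in T\cap\spn(e_1,\ldots,e_i)$.
In that case $\langle M_i,e_i\rangle=\eps_id_i(\eps_{<i})$ for some functions $d_i$, and the quantity to be maximized is $\sum\E d_i$.
Changing the sign of $\eps_i$ whenever $d_i<0$ produces independent symmetric signs with the same filtration.
We may therefore replace $d_i$ by $|d_i|$ without changing the maximum, which gives~\eqref{eq:tau}.
\end{proof}

A twisted box has a solid version.
Extend the map~\eqref{eq:box} to $[-1,1]^n$ so that it is affine in each variable.
Then $x(u)$ is the mean of the vertices with respect to independent signs with means $u_1,\ldots,u_n$, and its $i$-th coordinate has the form $a_iu_i+b_i(u_{<i})$.
Suppose that all $a_i$ are positive, let $U$ be uniform on $[-1,1]^n$, and put $Y=x(U)$.
The map is triangular and injective. Thus $Y$ is uniform on a set of volume $\prod2a_i$ contained in the convex hull of the vertices, and
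\begin{equation}\label{eq:solid}
h(Y_i\mid Y_{<i})=\ln(2a_i),\qquad \E f(Y)\ls\E f(x(\eps))\quad\text{for every convex }f.
\end{equation}

For a convex body $K$ and a fixed basis, let $\B(K)\subseteq[0,\infty)^n$ be the set of vectors of half-sides of the twisted boxes contained in $K$.
This set is compact. It is convex, because twisted boxes can be averaged vertex by vertex.
It is also closed under decreasing coordinates, as one sees from the points $x(t_1\eps_1,\ldots,t_n\eps_n)$ with $0\ls t_i\ls1$.
By separation, for $a\in[0,\infty)^n$,
\begin{equation}\label{eq:separation}
a\in\B(K)\quad\Longleftrightarrow\quad\langle w,a\rangle\ls h_{\B(K)}(w)\ \text{ for every }w\in(0,\infty)^n.
\end{equation}

We construct boxes by induction on the dimension. For $n\gr2$ and $s\in\R$, put
$$ K(s)=\{y\in P_{e_n^\perp}K:\ |K\cap(y+\R e_n)|\gr2|s|\}. $$
This is the section at height $s$ of the Steiner symmetral of $K$ in the direction $e_n$.
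Taking $b_n$ to be the height of the midpoint of the chord, we obtain, for $a_n\gr0$,
\begin{equation}\label{eq:lift}
(a_1,\ldots,a_{n-1})\in\B(K(a_n))\quad\Longrightarrow\quad(a_1,\ldots,a_n)\in\B(K).
\end{equation}
An induction of this kind, with Gaussian measure as the invariant, was used by Banaszczyk and Szarek~\cite{BS} for lattice coverings.
The use of symmetrization and of a convex energy of the sections is also in the spirit of the recent work of Guo, Fang and Lu on vector balancing (see~\cite[Section~1.3]{Brazitikos}).

\begin{lemma}\label{lem:chords}
For every convex body $K$ and every basis, there is $a\in\B(K)$ with $\sum a_i^{-2}\ls16\lambda_1(K)$.
\end{lemma}

\begin{proof}
An interval of length $2a$ has eigenvalue $\pi^2/(4a^2)$, which settles the case $n=1$.
For $n\gr2$, by induction and~\eqref{eq:lift}, it suffices to find $a>0$ such that $K(a)$ is a convex body in $e_n^\perp$ and
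\begin{equation}\label{eq:step}
\lambda_1(K)\gr\lambda_1(K(a))+\frac1{16a^2}.
\end{equation}
Steiner symmetrization does not increase $\lambda_1$~\cite{PS}.
Let $\psi$ be the first eigenfunction of the symmetral, normalized in $L_2$ and extended by zero. Put
$$ g(s)=\int\psi(y,s)^2\,dy,\qquad a=\int|s|\,g(s)\,ds. $$
The number $a$ is positive and smaller than the maximal height of the symmetral, so $K(a)$ is a convex body.
Applying the Rayleigh principle in each section, we get
$$ \lambda_1(K)\gr\int|\nabla\psi|^2\gr\int\lambda_1(K(s))\,g(s)\,ds+\|\partial_n\psi\|_2^2. $$
By Lemma~\ref{lem:BL} and monotonicity with respect to the domain, the even function $s\mapsto\lambda_1(K(s))$ is convex. Jensen's inequality shows that the last integral is at least $\lambda_1(K(a))$.
Moreover,
$$ \max g\ls\frac12\int|g'|\ls\int|\psi\,\partial_n\psi|\ls\|\partial_n\psi\|_2, $$
while every probability density $g$ satisfies $\int|s|g(s)\,ds\gr1/(4\max g)$.
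Hence $\|\partial_n\psi\|_2\gr1/(4a)$, and~\eqref{eq:step} follows.
\end{proof}

\begin{proposition}\label{prop:box}
Let $Z\in\F(K)$ and fix a basis. Then $K$ contains a twisted box with half-sides $\alpha_i=\frac12\langle\I(Z)e_i,e_i\rangle^{-1/2}$.
\end{proposition}

\begin{proof}
Let $w\in(0,\infty)^n$ and let $D$ be the diagonal matrix with entries $(w_i\alpha_i^3)^{-1/2}$.
Lemma~\ref{lem:chords}, applied to $DK$, and~\eqref{eq:rayleigh} give $a\in\B(K)$ such that
$$ \sum_iw_i\alpha_i^3a_i^{-2}\ls16\lambda_1(DK)\ls4\tr\I(DZ)=\sum_iw_i\alpha_i. $$
By convexity, $\alpha_i^3a_i^{-2}\gr\alpha_i-2(a_i-\alpha_i)$. Therefore $\langle w,a\rangle\gr\langle w,\alpha\rangle$, and~\eqref{eq:separation} completes the proof.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Weighted entropy and the first eigenvalue}\label{sec:entropy}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

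The goal of this section is the following converse to Proposition~\ref{prop:box}.

\begin{proposition}\label{prop:key}
Let $K$ be a convex body with the origin in its interior, and let $p\gr1$ be an integer.
There are $X\in\F(K)$ and a basis such that every random vector $Y$ with a density and with $\E\|Y\|_K\ls1$ satisfies
\begin{equation}\label{eq:key}
\big(\tr\I(X)^p\big)^{1/p}\ls C_2\Big(\sum_{i=1}^n\exp\big(-2p\,h(Y_i\mid Y_{<i})\big)\Big)^{1/p}.
\end{equation}
The constant $C_2$ is absolute; in particular, it does not depend on $p$.
\end{proposition}

We first prove two lemmas. Fix a basis and weights
\begin{equation}\label{eq:weights}
0<w_1\ls w_2\ls\cdots\ls w_n,\qquad\sum_iw_i=1,
\end{equation}
and put
$$ W=\sum_iw_i\,e_i\otimes e_i,\qquad H_w(Y)=\sum_iw_i\,h(Y_i\mid Y_{<i}). $$
The recursion in the next proof is the usual one for mixed norms, or for free energies with several temperatures. What matters here is that the ordering in~\eqref{eq:weights} makes the resulting measure log-concave.

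\begin{lemma}\label{lem:gibbs}
Let $K$ be a convex body with the origin in its interior.
Among all random vectors $Y$ with a density and with $\E\|Y\|_K\ls1$, the functional $H_w$ attains its maximum at a log-concave vector.
\end{lemma}

\begin{proof}
Set $f_n=\|\cdot\|_K$ and, for $i=n,\ldots,1$, define
$$ f_{i-1}(y)=-w_i\ln\int_\R e^{-f_i(y,s)/w_i}\,ds,\qquad y\in\R^{i-1}. $$
Thus $f_0$ is a number.
By induction, each $f_i$ with $i\gr1$ is finite and Lipschitz, grows at least linearly at infinity, and is convex by Pr\'ekopa's theorem.
For fixed $y_{<i}$, the function
$$ q_i(y_i\mid y_{<i})=\exp\Big(-\frac{f_i(y_{\ls i})-f_{i-1}(y_{<i})}{w_i}\Big) $$
is a probability density in $y_i$. Let $Y^*$ have the density $q=\prod_iq_i$. Since
$$ -\ln q(y)=\frac{f_n(y)}{w_n}+\sum_{i=1}^{n-1}\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)f_i(y_{\ls i})-\frac{f_0}{w_1}, $$
condition~\eqref{eq:weights} shows that $Y^*$ is log-concave.

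For every integrable $Y$ with a density, the nonnegativity of relative entropy gives
$$ w_i\,h(Y_i\mid Y_{<i})\ls-w_i\,\E\ln q_i(Y_i\mid Y_{<i})=\E f_i(Y_{\ls i})-\E f_{i-1}(Y_{<i}), $$
with equality when $Y=Y^*$. Summing over $i$, we obtain
$$ H_w(Y)-\E\|Y\|_K\ls-f_0=H_w(Y^*)-r,\qquad r=\E\|Y^*\|_K. $$
If $\E\|Y\|_K\ls1$, it follows that $H_w(Y)\ls H_w(Y^*/r)+\ln r-r+1\ls H_w(Y^*/r)$. Hence $Y^*/r$ is a maximizer.
\end{proof}

\begin{lemma}\label{lem:logdet}
If $Y$ is log-concave with covariance $S$, then $2H_w(Y)\ls\ln(2\pi e)+\tr(W\ln S)$.
\end{lemma}

\begin{proof}
Let $E_k=\spn(e_k,\ldots,e_n)$, and let $Q_k$ be the compression of $S^{-1}$ to $E_k$.
The residual of the linear regression of $Y_{\gr k}$ on $Y_{<k}$ has covariance $Q_k^{-1}$.
Since Gaussian vectors maximize entropy for a given covariance,
$$ 2h(Y_{\gr k}\mid Y_{<k})\ls\dim E_k\cdot\ln(2\pi e)-\ln\det Q_k. $$
If $(u_j)$ is an orthonormal eigenbasis of $Q_k$, Jensen's inequality yields
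$$ \ln\det Q_k=\sum_j\ln\langle S^{-1}u_j,u_j\rangle\gr-\sum_j\langle(\ln S)u_j,u_j\rangle=-\tr(P_{E_k}\ln S). $$
Put $w_0=0$. Then $W=\sum_k(w_k-w_{k-1})P_{E_k}$, and the chain rule gives
$$ H_w(Y)=\sum_{k=1}^n(w_k-w_{k-1})\,h(Y_{\gr k}\mid Y_{<k}). $$
The coefficients are nonnegative, so the lemma follows by summation.
\end{proof}

\begin{proof}[Proof of Proposition~$\ref{prop:key}$]
Let $X\in\F(K)$ minimize $\tr\I(X)^p$, and put $\Theta=\I(X)$.
Choose an eigenbasis of $\Theta$, ordered so that the eigenvalues satisfy $0<\theta_1\ls\cdots\ls\theta_n$.
Set $W=\Theta^p/\tr\Theta^p$. Its eigenvalues $w_i$ satisfy~\eqref{eq:weights}.

For a random vector $Z$, write $\widetilde Z=\Theta^{1/2}Z$.
Then $\I(\widetilde X)=I_n$, and Lemma~\ref{lem:extremal} with $\eta=0$ gives
\begin{equation}\label{eq:minimal}
\tr\big(W\I(\widetilde Z)\big)=\frac{\tr(\Theta^{p-1}\I(Z))}{\tr\Theta^p}\gr1\qquad\text{for every }Z\in\F(K).
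\end{equation}

Let $Y^\circ$ be the log-concave maximizer from Lemma~\ref{lem:gibbs}, and let $S$ be the covariance of $\Theta^{1/2}Y^\circ$.
By Lemma~\ref{lem:minorant}, there is $Z\in\F(K)$, which we take independent of $X$, such that $\I(\widetilde Z)\preceq\Gamma^{-1}$, where $\Gamma=S/C_1$.
For every $s>0$, the vector $(X+sZ)/(1+s)$ takes values in $K$ by convexity.
Applying~\eqref{eq:minimal} to this vector and using~\eqref{eq:stam}, we find that
$$ 1\ls(1+s)^2\tr\big(W(I_n+s^2\Gamma)^{-1}\big). $$
Since $\tr W=1$, this can be rewritten as
$$ \tr\big(W\,s^2\Gamma(I_n+s^2\Gamma)^{-1}\big)\ls1-\frac1{(1+s)^2}\ls2s. $$
Multiply by $2/s$ and integrate over $0<s<1$. The result is
$$ \tr\big(W\ln(I_n+\Gamma)\big)\ls4. $$
In particular, $\tr(W\ln S)\ls4+\ln C_1$.

Now let $Y$ be as in the statement, and write $h_i=h(Y_i\mid Y_{<i})$. We may assume that all $h_i$ are finite, since otherwise~\eqref{eq:key} is trivial.
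The maximality of $Y^\circ$ and Lemma~\ref{lem:logdet} give
$$ \sum_iw_i\ln\big(\theta_ie^{2h_i}\big)\ls2H_w(Y^\circ)+\sum_iw_i\ln\theta_i=2H_w(\Theta^{1/2}Y^\circ)\ls\ln C_2, $$
where $C_2=2\pi e^5C_1$.
By the weighted arithmetic--geometric mean inequality,
$$ C_2^{-p}\ls\sum_iw_i\big(\theta_ie^{2h_i}\big)^{-p}=\frac1{\tr\Theta^p}\sum_ie^{-2ph_i}. $$
This is~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:eigenvalue}$]
The lower estimate is Lemma~\ref{lem:chords}.
For the upper estimate, translate $K$ so that the origin is an interior point, and apply Proposition~\ref{prop:key} with $p=1$.
Take any twisted box in $K$, with positive half-sides $a_i$, in the resulting basis.
Its solid version $Y$ takes values in $K$. Hence~\eqref{eq:rayleigh}, \eqref{eq:key} and~\eqref{eq:solid} imply
$$ 4\lambda_1(K)\ls\tr\I(X)\ls\frac{C_2}4\sum_ia_i^{-2}. $$
Minimizing over the box gives $\lambda_1(K)\ls C_2\beta(K)/16$.
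\end{proof}

For $p=n$, the factor $n^{1/p}$ is at most $2$, and Proposition~\ref{prop:key} takes the following form.

\begin{corollary}\label{cor:key}
Let $K$ be a convex body with the origin in its interior, and let $r>0$.
Suppose that for each basis there is a random vector $Y$ with a density such that $\E\|Y\|_K\ls1$ and $h(Y_i\mid Y_{<i})\gr\ln r$ for all $i$.
Then there is $X\in\F(K)$ with $\I(X)\preceq2C_2r^{-2}I_n$.
\end{corollary}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Isotropic vectors and worst case minoration}\label{sec:isotropic}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

It remains to pass from bounded Fisher information to a log-concave vector with scalar covariance.
We first obtain a covariance comparable to the identity by adding a harmonic potential. The resulting energy is estimated by the standard localization formula for Schr\"odinger operators.

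\begin{lemma}\label{lem:almost-isotropic}
Suppose that $Z\in\F(K)$ satisfies $\I(Z)\preceq I_n$.
Then there is a log-concave random vector $X$ with values in $K$ such that $\frac16I_n\preceq\Cov(X)\preceq6I_n$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:extremal} with $\eta=1$, $z=\E Z$ and $p=n$. Let $X$ and $A$ be as in that lemma, and put $R=A^{p-1}$.
For $y\in\R^n$, define
$$ m(y)=\min_{Z'\in\F(K)}\big(\tr(R\,\I(Z'))+\E\langle R(Z'-y),Z'-y\rangle\big). $$
By~\eqref{eq:first-order}, $m(z)=\tr A^p$ and this minimum is attained at $X$. Hence $X$ is log-concave by Lemma~\ref{lem:BL}.
The same lemma shows that $m$ is convex, because $m(y)=\mathcal E(K-y)$ for the potential $V(x)=\langle Rx,x\rangle$.

Let $\psi^2$ be the density of $Z$, let $\gamma^2$ be the standard Gaussian density, and put $\psi_y(x)=\psi(x)\gamma(x-y)$.
By the definition of $m$,
$$ m(y)\|\psi_y\|_2^2\ls4\int\langle R\nabla\psi_y,\nabla\psi_y\rangle\,dx+\int\langle R(x-y),x-y\rangle\,\psi_y^2\,dx. $$
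Integrate in $y$. The cross term vanishes because $\int\gamma\nabla\gamma=0$, and $4\int\nabla\gamma\otimes\nabla\gamma=I_n$.
The function $y\mapsto\|\psi_y\|_2^2$ is the density of $Z+G$, with $G$ independent of $Z$. Therefore
$$ \tr A^p=m(z)\ls\E\,m(Z+G)\ls\tr(R\,\I(Z))+2\tr R\ls3\tr A^{p-1}. $$
H\"older's inequality now gives $(\tr A^p)^{1/p}\ls3n^{1/p}\ls6$.
Thus $\I(X)+\Cov(X)\preceq A\preceq6I_n$, and the Cram\'er--Rao inequality supplies the lower bound for $\Cov(X)$.
\end{proof}

\begin{proposition}\label{prop:isotropic}
Suppose that $Z\in\F(K)$ satisfies $\I(Z)\preceq r^{-2}I_n$.
Then there is a log-concave random vector with values in $K$ and covariance $c_0^2r^2I_n$, where $c_0>0$ is an absolute constant.
\end{proposition}

\begin{proof}
By scaling, assume that $r=1$. Put $\delta=\sqrt{71/72}$ and $B_0=I_n$.
Suppose that $B_j$ has been constructed, with $0\prec B_j\preceq\delta^{2j}I_n$.
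The vector $\delta^jB_j^{-1/2}Z$ has Fisher information at most $\delta^{-2j}B_j\preceq I_n$.
Applying Lemma~\ref{lem:almost-isotropic} to the body $\delta^jB_j^{-1/2}K$ and transforming back, we obtain a log-concave vector $X_j$ with values in $K$ such that
$$ \tfrac16B_j\preceq\delta^{2j}\Cov(X_j)\preceq6B_j. $$
Set $B_{j+1}=B_j-\frac1{12}\delta^{2j}\Cov(X_j)$. Then $\frac12B_j\preceq B_{j+1}\preceq\delta^2B_j$, so the construction continues.

Since $B_j\to0$, we have $\sum_j\delta^{2j}\Cov(X_j)=12I_n$.
Take the $X_j$ independent and put $X=(1-\delta)\sum_{j\gr0}\delta^jX_j$.
This vector takes values in $K$ and has covariance $12(1-\delta)^2I_n$.
It is log-concave, being a nondegenerate limit of sums of independent log-concave vectors.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:minoration}$]
Put $K=T^\circ$, so that $h_T=\|\cdot\|_K$.

(i) After rescaling $T$, we may assume that $\E h_T(X)=1$.
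Lemma~\ref{lem:minorant} gives $Z\in\F(K)$ with $\I(Z)\preceq C_1I_n$.
By Proposition~\ref{prop:box}, $K$ contains a twisted cube with half-side $1/(2\sqrt{C_1})$ in every basis.
Formula~\eqref{eq:drift} then yields $\tau(T)\ls2\sqrt{C_1}$.

(ii) Assume that $\tau(T)=1$.
By~\eqref{eq:drift} and~\eqref{eq:solid}, the hypothesis of Corollary~\ref{cor:key} holds with $r=2$.
Hence some vector in $\F(K)$ has Fisher information at most $C_2I_n$.
Proposition~\ref{prop:isotropic} provides a log-concave vector $X'$ with values in $K$ and covariance $c^2I_n$.
Then $X=(X'-\E X')/c$ is isotropic. Since $K$ is symmetric, $h_T(X)\ls2/c$ almost surely.

The last assertion follows from (i), (ii) and the monotonicity of moments.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{th:support}$]
All four statements are invariant under translations, so we may assume that the origin is interior to $K$.
Lemma~\ref{lem:minorant} gives (a)$\Rightarrow$(d).
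Corollary~\ref{cor:key} gives (b)$\Rightarrow$(d), in view of~\eqref{eq:solid}.
It also gives (c)$\Rightarrow$(d), because $h(Y_i\mid Y_{<i})\gr h(Y_i\mid P_{e_i^\perp}Y)$ in every basis.

Conversely, (d)$\Rightarrow$(a) is Proposition~\ref{prop:isotropic}, and (d)$\Rightarrow$(b) follows from Proposition~\ref{prop:box}.
For (d)$\Rightarrow$(c), let $J(y)$ be the Fisher information of the conditional law of $\langle Z,u\rangle$ given $P_{u^\perp}Z=y$.
Then $\E J(P_{u^\perp}Z)=\langle\I(Z)u,u\rangle\ls r^{-2}$.
By Stam's inequality~\cite{DCT}, a density on $\R$ with Fisher information $J$ has entropy at least $\frac12\ln(2\pi e/J)$.
Jensen's inequality now shows that $h(\langle Z,u\rangle\mid P_{u^\perp}Z)\gr\ln r$.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:entropy}$]
Normalize $T$ so that $\E h_T(Y)=1$.
Corollary~\ref{cor:key} applies to $K=T^\circ$ with $r=1$, using the same vector $Y$ for every basis.
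Proposition~\ref{prop:box} and~\eqref{eq:drift} then give $\tau(T)\ls C$.
For the second inequality, apply~\eqref{eq:BK} to the vector in Theorem~\ref{th:minoration}(ii).
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Volumes of sections}\label{sec:sections}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

In any basis, every convex body contains a twisted box of comparable volume radius.

\begin{lemma}\label{lem:volume}
For every convex body $K\subseteq\R^n$ and every basis,
$$ \max_{a\in\B(K)}\prod_i(2a_i)\ls|K|\ls e^n\max_{a\in\B(K)}\prod_i(2a_i). $$
\end{lemma}

\begin{proof}
The left inequality follows by considering the solid box. The right inequality is trivial for $n=1$.
For $n\gr2$, the function $g(s)=|K(s)|$ is even, log-concave, upper semicontinuous and compactly supported, and $|K|=2\int_0^\infty g$.
Let $a>0$ maximize $sg(s)$.
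Then $-1/a$ is a supergradient of $\ln g$ at $a$, so $g(s)\ls g(a)e^{1-s/a}$ for $s\gr0$.
It follows that $|K|\ls2ea|K(a)|$. Induction and~\eqref{eq:lift} complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{cor:sections}$]
Write $v_k=v_k(K)$.

\emph{Lower bounds.}
Let $E$ be a $k$-dimensional subspace, and take a basis whose last $k$ vectors span $E$.
Fixing the first $n-k$ signs of a twisted box in $K$ leaves a twisted box in a section of $K$ parallel to $E$.
By Brunn's theorem, the central section is the largest of these, so Lemma~\ref{lem:volume} gives
$$ \prod_{i>n-k}(2a_i)\ls|K\cap E|\qquad\text{for every }a\in\B(K). $$
In the proof of Theorem~\ref{th:minoration}(i) we saw that $K$ contains a twisted cube with half-side $c/\E\|X\|_K$. This proves the lower bound in~\eqref{eq:dudley}.
The lower bound in~\eqref{eq:FK} follows from Lemma~\ref{lem:chords} and the arithmetic--geometric mean inequality.

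\emph{Upper bounds.}
Fix any basis. Let $w\in(0,\infty)^n$, and let $w_1^*\gr\cdots\gr w_n^*$ be its decreasing rearrangement.
Let $J$ be the set of indices of the $k$ largest coordinates of $w$, and put $E=\spn(e_i:i\in J)$.
A twisted box in $K\cap E$ is a twisted box in $K$ whose other half-sides are zero.
By Lemma~\ref{lem:volume} and the arithmetic--geometric mean inequality, there is such a box with $\sum_{i\in J}a_i\gr k/(2ev_k)$. Consequently,
\begin{equation}\label{eq:one-scale}
k\,w_k^*\ls2e\,v_k\,h_{\B(K)}(w),\qquad1\ls k\ls n.
\end{equation}

Put $V=\sum_{k\in D_n}v_k$. Then
$$ \sum_iw_i\ls\sum_{k\in D_n}k\,w_k^*\ls2eV\,h_{\B(K)}(w). $$
By~\eqref{eq:separation}, $K$ contains a twisted cube with half-side $1/(2eV)$.
The basis was arbitrary, so $\tau(K^\circ)\ls2eV$, and Theorem~\ref{th:minoration} gives the upper bound in~\eqref{eq:dudley}.

Next, let $a$ minimize $\sum a_i^{-2}$ over $\B(K)$, let $B$ be the minimum, and put $w_i=a_i^{-3}$.
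Since $\B(K)$ is convex, the first order condition says that $h_{\B(K)}(w)=\langle w,a\rangle=B$.
By~\eqref{eq:one-scale},
$$ B=\sum_iw_i^{2/3}\ls\sum_{k\in D_n}k\,(w_k^*)^{2/3}\ls(2eB)^{2/3}\sum_{k\in D_n}(kv_k^2)^{1/3}. $$
Solving for $B$ and applying Theorem~\ref{th:eigenvalue} gives the upper bound in~\eqref{eq:FK}.

\emph{Optimality.}
Let $n=2+4+\cdots+2^L$, and write $x=(x^1,\ldots,x^L)$ with $x^j\in\R^{2^j}$. For $\alpha\in\{\frac12,1\}$, let $K_\alpha$ be the unit ball of the norm
$$ \|x\|_{K_\alpha}=\sum_{j=1}^L2^{-\alpha j}|x^j|. $$
Fix $k\ls n$ and put $r_j=2^{\alpha j-|j-\log_2k|/4}$, which increases with $j$.
By the Cauchy--Schwarz inequality, $K_\alpha$ contains the ellipsoid whose semiaxes in the $j$-th block equal $cr_j$.
For $i\ls k$, its $i$-th shortest semiaxis is at least $c'i^\alpha(i/k)^{1/4}$.
The smallest $k$-dimensional central section of an ellipsoid is spanned by its $k$ shortest axes. Hence
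$$ v_k(K_\alpha)\ls Ck^{1/2-\alpha}. $$

For $\alpha=\frac12$, this says that $\max_kv_k\ls C$.
On the other hand, every isotropic log-concave $X$ has $\E|X^j|\simeq2^{j/2}$ by Borell's lemma, so $\E\|X\|_{K_{1/2}}\simeq L$.

For $\alpha=1$, we have $\max_kkv_k^2\ls C$.
Let $Z\in\F(K_1)$, and let $t_j$ be the trace of the $j$-th diagonal block of $\I(Z)$.
Integration by parts against the vector field $x^j/|x^j|$ gives $(2^j-1)\E|Z^j|^{-1}\ls t_j^{1/2}$. By Jensen's inequality, $\E|Z^j|\gr2^{j-1}t_j^{-1/2}$.
Since $Z$ takes values in $K_1$, it follows that $\sum_jt_j^{-1/2}\ls2$, and therefore $\sum_jt_j\gr L^3/4$.
Thus $\lambda_1(K_1)\gr L^3/16$.
As $L\simeq\ln(en)$, both logarithmic factors have the optimal order.
\end{proof}

\noindent{\bf Keywords:} isotropic log-concave vectors, Sudakov minoration, Fisher information, conditional entropy, Dirichlet eigenvalue, Faber--Krahn inequality.

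\smallskip

\noindent{\bf 2020 Mathematics Subject Classification:} Primary 60E15, 52A23; Secondary 35P15, 46B09, 94A17.

\end{document}
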